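\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cT}{{\cal T}}
\newcommand{\cF}{{\cal F}}
\newcommand{\cB}{{\cal B}}
\newcommand{\hf}{\widehat f_0}
\newcommand{\hpi}{\widehat\pi}
\newcommand{\lsim}{\lessapprox}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator*{\argmax}{argmax}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\newtheorem{rem}{Remark}

\begin{document}
\title{Sharp conditions for root-$n$ inference in augmented weighting with a sparse nonparametric regression}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study inference on a population mean when responses are missing at random and the regression function depends nonparametrically on a few unknown covariates out of $p$. He, Mao and Wang (2022) obtained a central limit theorem for this problem under exact variable selection, a regression function in a reproducing kernel Hilbert space, and a response probability estimated faster than $n^{-1/3}$. We determine the minimax rate, up to logarithmic factors, as a function of the smoothness $r\le1/2$ of the regression relative to the kernel, the dimension, and the largest error $\varrho$ of a given response probability estimator on the sample. A new augmented weighting estimator attains this rate without knowing $r$ and without any signal strength condition. Up to logarithms, it is asymptotically normal with the usual efficient variance whenever $\varrho\ll n^{r-1/2}$ and $\log p\ll n^{1-1/(4r)}$. For $\varrho\ge n^{-1/4}$, neither exponent can be improved by any estimator. With a logistic response model of sparsity $s$, the result allows $s\log p$ up to $n^{2r}$, which exceeds the known limit $n^{1/2}$ for rough regression functions as soon as $r>1/4$.
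\end{abstract}

\section{Introduction}

Augmented inverse probability weighting (AIPW) corrects for nonresponse by combining a fitted regression function with fitted response probabilities \citep{RRZ}. With many covariates, both fits converge slowly, and one needs to know how much error a confidence interval can tolerate. \citet[Theorem~2]{HMW} gave a central limit theorem for a regression function of a bounded number of unknown covariates. They assumed that this function is in the range of the integral operator of a kernel, and that its gradients are large enough for exact variable selection. They also assumed a logistic response model with a bounded number of active groups, fitted at the rate $n^{-1/3-\zeta}$, and $\log p=o(n^{1/3-2\zeta})$ for some $\zeta>0$.

Several methods need less from the regression function. Cross-fitting requires the product of the two estimation errors to be $o(n^{-1/2})$ \citep{DML}. Balancing weights need no rate for the response probability when the regression error lies in a Donsker class \citep{HW}, which for $\alpha$-H\"older functions of $d$ variables means $\alpha>d/2$. Below this threshold, undersmoothing and higher-order corrections leave only a product of approximation errors, but they use a \emph{known} approximating subspace \citep{DN,R08,NR}. \citet{CS} learn the directions of the correction from residuals, with a gain that depends on how accurately they are learned. For general classes, including unions of subspaces, \citet{GYCF} and \citet{Gu} removed the first-order stochastic error. Their bounds retain its square, so root-$n$ inference needs a class of effective dimension $o(n^{1/2})$.

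Other methods exploit the response model. Under a logistic model with $s$ nonzero coefficients, \citet{WS} obtained root-$n$ inference for an arbitrary regression function if $s\log p=o(n^{1/2})$. \citet{LWW} allowed either of the two models to be the sparse one. If the fits are treated as black boxes of known accuracy, the product rate is optimal \citep{BKW}; see \citet{BKDB} for models that add smoothness to this formulation. To our knowledge, no existing result gives root-$n$ inference over a non-Donsker regression class with unknown informative covariates when the response probability is estimated more slowly than $n^{-1/4}$.

In this paper, we settle this case and find the minimax rate. Let $r\in(0,1/2]$ be the order of the source condition on the regression function. The value $r=1/2$ means membership in the reproducing kernel Hilbert space (RKHS), and H\"older functions have $r=\alpha/d$. Let $\varrho$ bound the error of the fitted response probabilities on the sample. For $r\ge1/4$, the rate is, up to logarithmic factors,
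\[
n^{-1/2}+\varrho n^{-r}+\varepsilon_n\min(\varrho,\varepsilon_n),
\qquad
\varepsilon_n^2\asymp\Big(\frac{\log p}{n^2}\Big)^{2r/(4r+1)}+\frac{\log p}{n}.
\]
Formula (\ref{eq:R}) covers all $r$. The price of not knowing the informative covariates is thus governed by a signal \emph{detection} rate $\varepsilon_n$, of the kind studied by \citet{GI} and \citet{KG}. When the last two terms are negligible, our estimator has the same normal limit as that of \citet{HMW}. For their regression functions, it needs only a logarithmic rate $\varrho$, allows $\log p$ almost as large as $n^{1/2}$, and does not rely on consistent selection.

Section~\ref{sec:method} constructs the estimator, and Section~\ref{sec:theory} states the central limit theorem and the lower bound. Section~\ref{sec:ex} treats two examples, and Section~\ref{sec:conc} concludes. The appendices contain a selection algorithm and all proofs.

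\section{Method}\label{sec:method}

We observe independent copies $(x_i,\delta_i,\delta_iy_i)$, $i=1,\ldots,n$, of $(X,\delta,\delta Y)$, where $\delta\in\{0,1\}$ is independent of $Y$ given $X$. Write $f^*(x)=\E(Y\mid X=x)$ and $\pi^*(x)=\Pr(\delta=1\mid X=x)$. The target is $\theta^*=\E(Y)$. Its efficient influence function in the nonparametric model is
\[
\psi=f^*(X)+\frac{\delta}{\pi^*(X)}\{Y-f^*(X)\}-\theta^*,\qquad \sigma^2=\E(\psi^2).
\]

The method has two inputs. The first is a family of measurable kernels $K_A$, $A=1,\ldots,N$, with $K_A(x,x)\le1$ and separable RKHSs $({\cal H}_A,\|\cdot\|_A)$. In sparse learning, $A$ runs over the subsets of $d$ covariates, and $N=\binom pd$. The second is an estimator $\hpi$ with values in $(0,1]$, together with a bound $\varrho$ on its error.

Let $\ell=\lceil\log_2n\rceil$, $L=\log(N\vee n)$ and
\[
\tau_t^2=\frac{\sqrt{tL}+L}{n},\qquad w(t)=\varrho^2t+n\tau_t^2\qquad(t\ge1).
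\]
Let $\cT=\{1,2,4,\ldots,\bar t\}$, where $\bar t$ is the largest power of two not exceeding $n/\ell^{11}$. Throughout, $n$ is large, and $|\cT|\le\ell$. For a positive semi-definite matrix $V$, put $Q(V)=(I+V)^{-1}$. The observed responses are first truncated to $[-\ell^2,\ell^2]$. Our estimator is
\begin{equation}\label{eq:est}
\widehat\theta=\frac1m\sum_{i\in{\cal I}}\big[\hf(x_i)+\delta_iv_i\{y_i-\hf(x_i)\}\big],
\end{equation}
where ${\cal I}$ is a subsample of size $m=n\{1-o_{\mathbb P}(1)\}$. We now define ${\cal I}$, $\hf$ and the weights $v_i$.

\subsection{Estimation of $f^*(x)$ and screening of the kernels}

Set aside two subsamples ${\cal I}_1,{\cal I}_2$ of size $n_0=\lfloor n/\ell\rfloor$. For each $A$, compute
\[
\widehat g_A=\argmin_{g\in{\cal H}_A}\Big[\frac1{n_0}\sum_{i\in{\cal I}_1}\delta_i\{y_i-g(x_i)\}^2+n^{-1/2}\|g\|_A^2\Big],
\]
and truncate it to $[-\ell^2,\ell^2]$. Let $\hf$ be the truncated fit with the smallest squared error on the respondents in ${\cal I}_2$.

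We next look for kernels that approximate $f^*$ better than $\hf$ does. Let ${\cal I}_3$ hold the remaining indices. Draw independent Bernoulli$(1/\ell)$ variables $s_i$, and set ${\cal I}=\{i\in{\cal I}_3:s_i=0\}$. Let $\bar G_A$ be $n^{-1}$ times the Gram matrix on ${\cal I}_3$ of
\[
\widetilde K_A(x,x')=\{K_A(x,x')+\ell^{-4}\hf(x)\hf(x')\}/2,
\]
and let $G_A$ be its principal submatrix on ${\cal I}$. The diagonal entries of these matrices are at most $1/n$. By Proposition~\ref{prop:diag} in Appendix~\ref{app:proofs}, for each $A$ and $t\in\cT$ there is a diagonal matrix $\Omega$, with entries in $[1/2,1]$, such that $M_{A,t}=(\Omega+t\bar G_A)^{-1}$ has unit diagonal. With $U_i=\ell s_i\delta_i\{y_i-\hf(x_i)\}/\hpi(x_i)$ for $i\in{\cal I}_3$, define
\[
\widehat A_t\in\argmin_A U^\top M_{A,t}U,\qquad V_0=\bar t\sum_{t\in\cT}G_{\widehat A_t}.
\]
Because the diagonal is the same for every $A$, the unknown error variances cancel in this comparison.

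\subsection{Estimation of the weights}\label{sec:weights}

Screening can miss a weak component of $f^*$, and such a component causes bias if it is aligned with the error of $\hpi$. We therefore also choose kernels that explain the error of $\hpi$. To use the response indicators repeatedly for this purpose, we reveal them a little at a time.

Let $q=\ell^{-3}$. Given the data, draw independent signs $\xi_{ij}$, for $i\in{\cal I}$ and $1\le j\le\ell(\ell+1)$, with $\Pr(\xi_{ij}=1)=(1+q\delta_i)/2$. We call $(\xi_{ij})_{i\in{\cal I}}$ the $j$th batch. Put
\[
\Lambda_{ij}=\prod_{u\le j}(1+q\xi_{iu}),\qquad
\omega_{ij}=1+\frac{1/\hpi(x_i)-1}{\Lambda_{ij}},\qquad
W_{ij}=1-\frac{\omega_{i,j-1}\,\xi_{ij}}q ,
\]
with $\Lambda_{i0}=1$. Thus $1/\omega_{ij}$ is $\hpi(x_i)$ updated by Bayes' rule, and $W_j=(W_{ij})_i$ is a noisy measurement of the current relative error.

Let $\eta=2\varrho+1/\ell$ and $a_0=(1,\ldots,1)^\top$, and let $\odot$ denote the entrywise product. Stage $k=0,\ldots,\ell-1$ starts from $a_k\in[-1,1]^m$ and has two steps. Write $j_k=k(\ell+1)+\ell$.
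\begin{enumerate}
\item Use batches $j_k-\ell+1,\ldots,j_k$ and the algorithm of Appendix~\ref{app:alg} to obtain a matrix $V\succeq V_0$. Let $\cB(V)$ be the convex set of vectors $z$ such that $\|z\|_\infty\le2\varrho$ and
\[
z^\top\{Q(V)-Q(V+tG_A)\}z\le\ell^{12}w(t)\quad\mbox{for all $A$ and all $t\in\cT$}.
\]
\item Take the $z\in\cB(V)$ of smallest Euclidean norm for which
\begin{equation}\label{eq:next}
a_{k+1}=\eta^{-1}\big[\{I-Q(V)\}(a_k\odot W_{j_k+1})+Q(V)z\big]
\end{equation}
belongs to $[-1,1]^m$. If there is no such $z$, set $a_{k+1}=0$.
\end{enumerate}
The weights in (\ref{eq:est}) are
\[
v_i=\sum_{k=0}^{\ell-1}\eta^k\,a_{k,i}\,\omega_{i,j_k}.
\]
The term $k=0$ is close to the ordinary inverse probability weight. Each later term corrects the bias left by the preceding one.

\begin{rem}
The signs $\xi_{ij}$ are randomized responses \citep{Warner}, used here as in data fission \citep{LDWR}. The selection algorithm is an energy increment argument in the spirit of \citet{FK}, and it omits the diagonal of a quadratic form, as in \citet{R08}. Combining these devices lets us choose among exponentially many kernels while using an effective dimension close to $n$.
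\end{rem}

\section{Theoretical Properties}\label{sec:theory}

The distribution, the kernels and $\varrho$ may change with $n$, while $r$, $C_0$ and $\kappa$ below are fixed. All limits hold along every such sequence, and hence uniformly. We write $\|\cdot\|_2$ for the ${\cal L}^2$-norm under the law of $X$ and $\|\cdot\|$ for the Euclidean norm. The notation $a\lsim b$ means that $a\le\ell^cb$ for large $n$, with an absolute constant $c$. ``With high probability'' means with probability tending to one.

\medskip
\noindent{\bf Assumption 1}: $L\le n/2$, and there are $A^*$ and $r\in(0,1/2]$ such that, for every $t\in[1,n]$, some $g_t\in{\cal H}_{A^*}$ satisfies
\[
\|f^*-g_t\|_2^2+t^{-1}\|g_t\|_{A^*}^2\le C_0\ell^2t^{-2r}.
\]

\noindent{\bf Assumption 2}: $\E\exp(|Y|/C_0)\le2$ and $\pi^*\ge\kappa>0$.

\medskip
\noindent{\bf Assumption 3}: $\hpi$ is independent of the sample, $n^{-1/2}\le\varrho\to0$, and with high probability $\max_{i\le n}|\pi^*(x_i)/\hpi(x_i)-1|\le\varrho$.
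\medskip

Let $L_A$ be the integral operator of $K_A$. The minimum of the left side in Assumption~1 is $\langle f^*,(I+tL_{A^*})^{-1}f^*\rangle_2$. If $f^*=L_{A^*}^ru$, this is at most $t^{-2r}\|u\|_2^2$, so the usual source condition suffices. Orders above $1/2$, including the order one used by \citet{HMW}, imply the case $r=1/2$. If their condition is imposed on a bounded kernel of all $p$ covariates on a product domain, one obtains $K_A$ by freezing the coordinates outside $A$, since restriction does not increase an RKHS norm. Assumption~2 covers a bounded $f^*$ with sub-exponential, possibly heteroscedastic, errors. In Assumption~3, $\hpi$ may be fitted on a vanishing fraction of the data; see Section~\ref{sec:ex}. The law of $X$ is otherwise unknown and unrestricted.

Let $t_*\ge1$ solve $t^{-r}=\tau_t$, and define
\begin{equation}\label{eq:R}
\varepsilon_n=\tau_{t_*},\qquad
R_n=\varrho n^{-r}+\sup_{t\ge1}\,(t^{-r}\wedge\tau_t)(\varrho\wedge\tau_t).
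\end{equation}
Then $\varepsilon_n^2\asymp(L/n^2)^{2r/(4r+1)}+L/n$. The product in (\ref{eq:R}) increases up to $t_*$. It is nonincreasing afterwards if $r\ge1/4$ or $\varrho\le\varepsilon_n$, and in these cases $R_n=\varrho n^{-r}+\varepsilon_n(\varrho\wedge\varepsilon_n)$.

The first two lemmas concern the regression function. Let $h$ be the vector with entries $h_i=f^*(x_i)-\hf(x_i)$, $i\in{\cal I}$.

\begin{lemma}\label{lem:pilot}
Under Assumptions 1--2, $\|\hf-f^*\|_2^2\lsim n^{-r}+L/n$ with high probability.
\end{lemma}

\begin{lemma}\label{lem:screen}
Under Assumptions 1--3, with high probability, $\|h\|^2\lsim n^{1-r}+L$,
\[
h^\top Q(tG_{A^*})h\lsim nt^{-2r}\quad(t\in\cT),\qquad
h^\top Q(V_0)h\lsim n(\varepsilon_n^2+n^{-2r}+\varrho^2n^{-r}).
\]
\end{lemma}

Lemma~\ref{lem:screen} takes the place of selection consistency. The screened kernels need not include $A^*$, but what they fail to approximate is small.

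For the weights, let $\cF_j$ be generated by $\hpi$, all covariates, the $s_i$, the data outside ${\cal I}$ and the first $j$ batches. Put $\pi_{ij}=\Pr(\delta_i=1\mid\cF_j)$, and let $D_j$ be the vector of relative errors $D_{ij}=1-\pi_{ij}\omega_{ij}$.

\begin{lemma}\label{lem:select}
Under Assumptions 2--3, with high probability, the matrix $V$ of every stage $k$ satisfies $a_k\odot D_{j_k}\in\cB(V)$ and $\max_iV_{ii}\le17\ell^{-10}$.
\end{lemma}

Thus no further kernel, and in particular not the true one, explains much of the remaining error in the response probabilities. Together, the two bounds control the imbalance of the weights.

\begin{theorem}\label{thm:weights}
Under Assumptions 1--3, with high probability, $\max_{i\in{\cal I}}|v_i-1/\pi^*(x_i)|=O(\eta)$ and
\[
\Big|\frac1m\sum_{i\in{\cal I}}(\delta_iv_i-1)h_i\Big|\lsim R_n+n^{-(1+r)/2}.
\]
\end{theorem}

Our main result follows. Let $\widehat\sigma^2$ be the sample variance of the summands in (\ref{eq:est}).

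\begin{theorem}\label{thm:clt}
There is an absolute constant $c$ such that, under Assumptions 1--3,
\[
\widehat\theta-\theta^*=\frac1n\sum_{i=1}^n\psi_i+O_{\mathbb P}(\ell^cR_n)+o_{\mathbb P}(n^{-1/2}).
\]
If also $\sqrt n\,\ell^cR_n\to0$ and $\sigma$ is bounded away from zero, then $\widehat\sigma/\sigma\to1$ in probability, and $\sqrt n(\widehat\theta-\theta^*)/\widehat\sigma\to{\rm N}(0,1)$ in distribution.
\end{theorem}

The estimator does not use $r$. The next theorem shows that its rate cannot be improved beyond logarithmic factors, even if $r$ is known. Take $X\in[0,1]^p$ and consider two regression classes.
\begin{enumerate}
\item[(a)] $N=p$ and $f^*=L_A^ru$ for some $A$ and $\|u\|_2\le1$, where
$K_A(x,x')=\frac12\sum_{j\ge1}j^{-2}(1-2^j|x_A-x'_A|)_+$.
\item[(b)] $N=\binom pd$ for a fixed $d$, and $f^*$ is a function of some $d$ covariates with $\alpha$-H\"older norm at most one, where $\alpha=rd$.
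\end{enumerate}
Both satisfy the approximation condition of Assumption~1; for (b), see Section~\ref{sec:ex}.

\begin{theorem}\label{thm:lower}
Fix $r\in(0,1/2]$, and let $p\ge n$, $L\le n/2$ and $n^{-1/2}\le\varrho\to0$. Let ${\cal P}$ consist of the distributions with $|Y|\le1$, $|2\pi^*-1|\le\varrho$ and $f^*$ in class (a), so that Assumptions 1--3 hold with $\hpi\equiv1/2$. There is an absolute constant $c$ such that, for large $n$,
\[
\inf_{\widetilde\theta}\sup_{\cal P}\Pr\big\{|\widetilde\theta-\theta^*|\ge\ell^{-c}(n^{-1/2}+R_n)\big\}\ge\frac14,
\]
where the infimum is over all, possibly randomized, estimators. The same holds for class (b).
\end{theorem}

To read off the boundary, let $\varrho=n^{-\beta}$ and $L=n^{\gamma+o(1)}$. Then $\varepsilon_n=n^{-\chi+o(1)}$ with $\chi=\min\{r(2-\gamma)/(4r+1),(1-\gamma)/2\}$. The central limit theorem holds if
\begin{equation}\label{eq:phase}
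\beta+r>1/2\qquad\mbox{and}\qquad\chi+\max(\beta,\chi)>1/2.
\end{equation}
(When $r<1/4$, the first inequality forces $\varrho\le\varepsilon_n$, so the simple form of $R_n$ applies.) If either inequality is strictly reversed, no estimator is uniformly root-$n$ consistent. For $\beta\le1/4$, condition (\ref{eq:phase}) becomes
\[
\beta>\frac12-r\qquad\mbox{and}\qquad\gamma<1-\frac1{4r}.
\]

\section{Examples}\label{sec:ex}

\subsection{H\"older functions of a few covariates}

Let $\alpha\le d/2$. For each level $j=0,\ldots,\ell$, each dyadic cube $B\subset[0,1]^d$ of side $2^{-j}$ and center $z_B$, and each multi-index $k$ with $|k|<\alpha$, take the feature $1_B(z)\{2^j(z-z_B)\}^k$. Let $K_A(x,x')$ be the inner product of the feature vectors of $x_A$ and $x'_A$, divided by a multiple of $\ell$ so that $K_A(x,x)\le1$.

If $f^*$ is an $\alpha$-H\"older function of $x_A$, its piecewise Taylor polynomial $P_j$ at level $j$ has uniform error $O(2^{-j\alpha})$. The level-$j$ coefficients of $P_j-P_{j-1}$ are therefore $O(2^{-j\alpha})$, and
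\[
\|P_j\|_A^2=O\Big(\ell\sum_{i\le j}2^{i(d-2\alpha)}\Big)=O\big(\ell^22^{j(d-2\alpha)}\big).
\]
Taking $g_t=P_j$ with $2^{jd}\asymp t$ gives the approximation condition of Assumption~1 with $r=\alpha/d$.

\subsection{Sparse logistic response model}

Suppose that ${\rm logit}\,\pi^*(x)=x^\top\beta^*$ and $\kappa\le\pi^*\le1-\kappa$, where $x$ includes an intercept and $\beta^*$ has at most $s$ nonzero entries. Suppose also that the smallest eigenvalue of $\E(XX^\top)$ is bounded away from zero, and that $u^\top X$ has bounded sub-Gaussian norm for all $2s$-sparse unit vectors $u$. The last condition is automatic for bounded covariates and $s=O(1)$. Reserve $n_0$ observations, and fit $\hpi$ to their response indicators by least squares over the $s$-sparse coefficient vectors of norm at most $n$.

\begin{cor}\label{cor:logit}
Under this response model, let Assumptions 1--2 hold with $r\in(1/4,1/2]$ and $N\le p^d$ for a fixed $d$. Let $\sigma$ be bounded away from zero, and take $\varrho=\ell^2(s\log p/n)^{1/2}$. There is an absolute constant $c'$ such that the central limit theorem of Theorem~\ref{thm:clt} holds if
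\[
s\log p\le n^{2r}/\ell^{c'}\qquad\mbox{and}\qquad\log p\le n^{1-1/(4r)}/\ell^{c'}.
\]
\end{cor}

Table~\ref{tab} compares sufficient conditions. Its last column refers to a Lipschitz function of three unknown covariates, for which Corollary~\ref{cor:logit} allows $\log p$ almost as large as $n^{1/4}$.

\begin{table}[h]
\centering
\caption{Largest $s\log p$ for which root-$n$ inference is guaranteed, up to logarithms, for H\"older classes with $1/4<r=\alpha/d<1/2$ and $\log p\ll n^{1-1/(4r)}$.}\label{tab}
\begin{tabular}{lcc}
\hline
Method&General $r$&$r=1/3$\\
\hline
\citet{HMW}&not covered&not covered\\
\citet{DML}&$n^{2r/(2r+1)}$&$n^{2/5}$\\
\citet{WS,LWW,Gu}&$n^{1/2}$&$n^{1/2}$\\
Corollary~\ref{cor:logit}&$n^{2r}$&$n^{2/3}$\\
\hline
\end{tabular}
\end{table}

Theorem~\ref{thm:lower} treats $\hpi$ as a black box, so it does not say that Corollary~\ref{cor:logit} is optimal among methods that use the logistic form. Indeed, when $s\log p=o(n^{1/2})$, the method of \citet{WS} needs no smoothness.

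\section{Conclusion}\label{sec:conc}

We have found, up to logarithmic factors, the minimax rate for a mean under nonresponse with a sparse nonparametric regression and a response probability estimator of given accuracy. One AIPW estimator attains this rate and gives valid Wald intervals throughout the interior of the root-$n$ region. The contribution is theoretical: the selection algorithm is a combinatorial search, and the powers of $\log n$ have not been optimized. We do not know whether the same rate can be reached in polynomial time, or when $\varrho$ bounds only the ${\cal L}^2$ error of $\hpi$.

\appendix

\section{Kernel selection algorithm}\label{app:alg}

A \emph{list} $\nu$ is a finite, possibly empty, multiset of pairs $(A,t)$ with $t\in\cT$. Let $|\nu|$ be its number of entries, and put
\[
G_\nu=\sum_{(A,t)\in\nu}tG_A,\qquad t(\nu)=\sum_{(A,t)\in\nu}t,\qquad w(\nu)=\sum_{(A,t)\in\nu}w(t).
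\]
Write $M^\circ$ for the matrix $M$ with its diagonal set to zero. In stage $k$, start from $V_0$. For $j=1,\ldots,\ell$, let $Z_j=a_k\odot W_{j_k-\ell+j}$ and compute
\begin{align*}
\widehat\nu_j&\in\argmax_\nu\big[Z_j^\top\{Q(V_{j-1})-Q(V_{j-1}+G_\nu)\}^\circ Z_j-2j\ell^{10}w(\nu)\big],\\
V_j&=V_{j-1}+G_{\widehat\nu_j}.
\end{align*}
The output is $V=V_\ell$. The maximum exists because the first term is at most $\|Z_j\|^2$ and $w(\nu)\ge L|\nu|$. Ties are broken by a fixed rule.

\section{Proofs}\label{app:proofs}

The letter $C$ denotes constants that do not depend on $n$. By Assumption~2, truncation changes $Y$, $f^*$, $\theta^*$ and $\psi$ by $O(n^{-5})$ in ${\cal L}^2$. It preserves the assumptions with a larger $C_0$, so in the upper bounds we take $|Y|\le\ell^2$. Where Assumption~3 is used, we work on its event, which is determined by $\hpi$ and the covariates. On this event, $1/\hpi(x_i)\le2/\kappa$.

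We use Hoeffding's inequality and the Hanson--Wright inequality \citep{RV} in the following form. Let $\zeta$ have independent centered entries bounded by $B$, let $u$ be a fixed vector, and let $M$ be a fixed symmetric matrix with zero diagonal. With probability at least $1-4e^{-x}$,
\begin{equation}\label{eq:HW}
|u^\top\zeta|\le CB\|u\|\sqrt x,\qquad
|\zeta^\top M\zeta|\le CB^2(\|M\|_F\sqrt x+\|M\|_{\rm op}\,x).
\end{equation}
For $V,G\succeq0$, the matrix $\Delta=Q(V)-Q(V+G)$ equals $\int_0^1Q(V+uG)GQ(V+uG)\,du$, and hence
\begin{equation}\label{eq:incr}
0\preceq\Delta\preceq I,\qquad\|\Delta^\circ\|_{\rm op}\le1,\qquad\|\Delta^\circ\|_F^2\le\tr\Delta\le\tr G .
\end{equation}

\begin{prop}\label{prop:diag}
Let $G\succeq0$ have diagonal entries at most $1/2$. There is a diagonal $\Omega$, with entries in $[1/2,1]$, such that $M=(\Omega+G)^{-1}$ has unit diagonal. Any such $M$ satisfies $Q(G)\preceq M\preceq2Q(G)$, $\|M-I\|_{\rm op}\le1$ and $\|M-I\|_F^2\le4\tr G$.
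\end{prop}

\begin{proof}
Maximize $\log\det(\Omega+G)-\tr\Omega$ over such matrices $\Omega$. The derivative in $\Omega_{ii}$ is $M_{ii}-1$, and
\[
(\Omega_{ii}+G_{ii})^{-1}\le M_{ii}\le\Omega_{ii}^{-1}.
\]
The derivative is thus nonnegative at $\Omega_{ii}=1/2$ and nonpositive at $\Omega_{ii}=1$, so it vanishes at a maximizer. The first two bounds follow from $(I+G)/2\preceq\Omega+G\preceq I+G$.

For the third, let $P=\Omega^{-1}-M$. Then $0\preceq P\preceq2I$ and $P^\circ=I-M$. The display gives $1-\Omega_{ii}\le G_{ii}$, so $P_{ii}\le2G_{ii}$. Therefore $\|M-I\|_F^2\le2\tr P\le4\tr G$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:pilot}]
Work in ${\cal H}_{A^*}$, with $K_x=K_{A^*}(x,\cdot)$ and $\lambda=n^{-1/2}$. Let $T=\E(\delta K_X\otimes K_X)$, and let $\widehat T$ be its empirical version on ${\cal I}_1$. Let $g$ minimize $\E[\delta\{Y-g(X)\}^2]+\lambda\|g\|_{A^*}^2$. Assumption~1 with $t=n^{1/2}$, together with $\pi^*\ge\kappa$, gives $\|g-f^*\|_2^2\lsim n^{-r}$.

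The normal equations give $\widehat g_{A^*}-g=(\widehat T+\lambda)^{-1}\Xi$, where
\[
\Xi=\frac1{n_0}\sum_{i\in{\cal I}_1}\delta_i\{y_i-g(x_i)\}K_{x_i}-\lambda g
\]
is centered. Moreover, $\E\|\Xi\|_{A^*}^2\le\E(Y^2)/n_0$ and $\E\|\widehat T-T\|_{\rm HS}^2\le1/n_0$. Hence, with high probability,
\[
\kappa\|\widehat g_{A^*}-g\|_2^2\le\big(\lambda^{-1}+\lambda^{-2}\|\widehat T-T\|_{\rm op}\big)\|\Xi\|_{A^*}^2\lsim n^{-1/2}\le n^{-r}.
\]
Truncating $\widehat g_{A^*}$ does not increase its distance to $f^*$.

Now condition on ${\cal I}_1$. For a truncated fit $\phi$, the variable $\delta[\{Y-\phi(X)\}^2-\{Y-f^*(X)\}^2]$ has mean $e_\phi=\E\{\delta(\phi-f^*)^2(X)\}$. It is bounded by $4\ell^4$ and has variance at most $16\ell^4e_\phi$. By Bernstein's inequality and a union bound, with high probability its average over ${\cal I}_2$ is within $e_\phi/2+C\ell^4L/n_0$ of $e_\phi$ for all $N$ fits. Thus $e_{\hf}\le3\min_\phi e_\phi+C\ell^4L/n_0$, which proves the lemma.
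\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:screen}]
Let $\bar h$ be the vector of values of $f^*-\hf$ on ${\cal I}_3$. Lemma~\ref{lem:pilot} and Markov's inequality give $\|h\|^2\le\|\bar h\|^2\lsim n^{1-r}+L$. The ridge regression identity
\[
\bar h^\top Q(t\bar G_A)\bar h=\min_g\Big[\sum_{i\in{\cal I}_3}\{\bar h_i-g(x_i)\}^2+\frac nt\|g\|_{\widetilde K_A}^2\Big]
\]
and its analogue on ${\cal I}$ show that $h^\top Q(tG_A)h\le\bar h^\top Q(t\bar G_A)\bar h$ for every $A$.

For $A=A^*$, insert $g=g_t-\hf$, whose squared norm is at most $2\|g_t\|_{A^*}^2+2\ell^4$. By Assumption~1, Markov's inequality and a union bound over $\cT$,
\begin{equation}\label{eq:true}
\bar h^\top Q(t\bar G_{A^*})\bar h\lsim nt^{-2r}\qquad(t\in\cT)
\end{equation}
with high probability. This proves the second assertion.

Condition on $\hpi$, the covariates and the data in ${\cal I}_1\cup{\cal I}_2$. Then $U=u+\zeta$, where $u_i=\bar h_i\pi^*(x_i)/\hpi(x_i)$ and $\zeta$ has independent centered entries bounded by $C\ell^3$. For $M=M_{A,t}$,
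\[
U^\top MU-\|\zeta\|^2=u^\top Mu+2\zeta^\top Mu+\zeta^\top(M-I)\zeta .
\]
Apply (\ref{eq:HW}) with $x=3L$, using Proposition~\ref{prop:diag} and $\|Mu\|^2\le2u^\top Mu$. There are at most $e^{2L}$ pairs $(A,t)$. With high probability, for all of them, the last two terms together are at most $u^\top Mu/2+C\ell^6n\tau_t^2$ in absolute value. Since $\|\zeta\|^2$ does not depend on $A$,
\[
u^\top M_{\widehat A_t,t}\,u\le3u^\top M_{A^*,t}\,u+C\ell^6n\tau_t^2 .
\]
Also $\|u-\bar h\|\le\varrho\|\bar h\|$ and $V_0\succeq tG_{\widehat A_t}$. Proposition~\ref{prop:diag} and (\ref{eq:true}) now give
\[
h^\top Q(V_0)h\le\bar h^\top Q(t\bar G_{\widehat A_t})\bar h\lsim n(t^{-2r}+\tau_t^2+\varrho^2n^{-r}).
\]
Choose the largest $t\in\cT$ with $t\le t_*$. Then $\tau_t\le\varepsilon_n$, and either $t>t_*/2$ or $t=\bar t$. The last assertion follows.
\end{proof}

\begin{prop}\label{prop:fission}
Given $\cF_j$, the pairs $(\delta_i,\xi_{i,j+1})$, $i\in{\cal I}$, are independent, and
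\[
\E(W_{j+1}\mid\cF_j)=\E(D_{j+1}\mid\cF_j)=D_j .
\]
Moreover, $\|D_j\|_\infty\le2\varrho$, $\|W_j\|_\infty\le C\ell^3$ and $|\omega_{ij}-1/\pi^*(x_i)|\le C\eta$.
\end{prop}

\begin{proof}
Given $\cF_0$, the sequences $(\delta_i,\xi_{i1},\xi_{i2},\ldots)$ are independent over $i$, and they remain so after conditioning on the first $j$ signs of each. Write $\pi=\pi^*(x_i)$ and $m_j=\pi\Lambda_{ij}+1-\pi$. Bayes' rule gives $\pi_{ij}=\pi\Lambda_{ij}/m_j$, and so
\[
D_{ij}=\{1-\pi/\hpi(x_i)\}/m_j .
\]
Given $\cF_j$, the sign $\xi_{i,j+1}$ takes the value $z$ with probability $(1+q\pi_{ij}z)/2=m_{j+1}/(2m_j)$, where $m_{j+1}$ is evaluated at $z$. Hence $\E(\xi_{i,j+1}\mid\cF_j)=q\pi_{ij}$ and $\E(1/m_{j+1}\mid\cF_j)=1/m_j$. These are the two identities. The bounds follow because $j\le\ell(\ell+1)$ implies $\Lambda_{ij}=1+O(1/\ell)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:select}]
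Fix a stage $k$. For $0\le j\le\ell$, put $b_j=a_k\odot D_{j_k-\ell+j}$, $\bar w=\ell^{10}w$ and
\[
\Gamma_j(\nu)=b_j^\top\{Q(V_j)-Q(V_j+G_\nu)\}b_j,\qquad
\Phi_j=\max_\nu\{\Gamma_j(\nu)-(2j+1)\bar w(\nu)\}.
\]
Then $\Phi_j\ge0$ and $\Phi_0\le\|b_0\|^2\le4n\varrho^2$. We show that $\Phi_j$ is at least halved in each round.

First, we bound the errors in round $j$, conditionally on $\cF_{j_k-\ell+j-1}$. Write $b=b_{j-1}$, $\Delta_\nu=Q(V_{j-1})-Q(V_{j-1}+G_\nu)$ and
\[
\Gamma(\nu)=b^\top\Delta_\nu b,\qquad\Gamma'(\nu)=b_j^\top\Delta_\nu b_j,\qquad\widehat\Gamma(\nu)=Z_j^\top\Delta_\nu^\circ Z_j .
\]
Let $\zeta$ be either $Z_j-b$ or $b_j-b$. By Proposition~\ref{prop:fission}, it has independent centered entries bounded by $C\ell^3$.

For a nonempty list $\nu$, let $\nu^-$ be obtained by deleting all entries with the smallest value of $t$. Apply (\ref{eq:HW}) with $x=3L|\nu|$, $u=\Delta_\nu^\circ b$ and $M=(\Delta_\nu-\Delta_{\nu^-})^\circ$. There are at most $e^{2Li}$ lists with $i$ entries. The inequalities therefore hold for all lists and both choices of $\zeta$, except with probability $8\sum_{i\ge1}e^{-Li}\le C/n$.

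On this event, fix $\nu$ and abbreviate $w=w(\nu)$ and $\Gamma=\Gamma(\nu)$. We have $L|\nu|\le w$ and, by (\ref{eq:incr}), $\varrho^2\tr\Delta_\nu\le\varrho^2t(\nu)\le w$. So the diagonal of $\Delta_\nu$ contributes at most $4w$ to each of $\Gamma(\nu)$ and $\Gamma'(\nu)$, and $\|\Delta_\nu^\circ b\|\le\sqrt\Gamma+2\sqrt w$. Hence
\[
|\zeta^\top\Delta_\nu^\circ b|\le C\ell^3(\sqrt{w\Gamma}+w).
\]
For the quadratic term, let $\nu$ have $k_t$ entries at scale $t$, and let $\nu_t$ consist of its entries at scales $t$ and above. Then $\Delta_\nu=\sum_{t:k_t>0}(\Delta_{\nu_t}-\Delta_{\nu_t^-})$. The term indexed by $t$ satisfies (\ref{eq:incr}) with trace at most $k_tt$, and
\[
k_tt\cdot L|\nu_t|\le\big(k_t\sqrt{tL}\big)\sum_{t'\ge t}k_{t'}\sqrt{t'L}\le w^2 .
\]
Summing over at most $\ell$ scales gives $|\zeta^\top\Delta_\nu^\circ\zeta|\le C\ell^7w$. Consequently, for large $n$,
\[
e(\nu):=|\widehat\Gamma(\nu)-\Gamma(\nu)|+|\Gamma'(\nu)-\Gamma(\nu)|
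\le C(\ell^3\sqrt{w\Gamma}+\ell^7w)\le\frac{\Gamma(\nu)+\bar w(\nu)}{40\ell}.
\]
Since $\Gamma(\nu)\le\Phi_{j-1}+(2j-1)\bar w(\nu)$ and $j\le\ell$, we obtain
\begin{equation}\label{eq:err}
e(\nu)\le\Phi_{j-1}/40+\bar w(\nu)/20\qquad\mbox{for all }\nu .
\end{equation}

Next, we use the optimality of $\widehat\nu=\widehat\nu_j$. Comparison with the empty list gives
\[
0\le\widehat\Gamma(\widehat\nu)-2j\bar w(\widehat\nu)\le\Phi_{j-1}-\bar w(\widehat\nu)+e(\widehat\nu),
\]
so $\bar w(\widehat\nu)\le2\Phi_{j-1}$ by (\ref{eq:err}). For any $\nu$, comparison with the concatenated list $\widehat\nu+\nu$ gives $\widehat\Gamma(\widehat\nu+\nu)-\widehat\Gamma(\widehat\nu)\le2j\bar w(\nu)$. Therefore
\begin{align*}
\Gamma_j(\nu)=\Gamma'(\widehat\nu+\nu)-\Gamma'(\widehat\nu)
&\le2j\bar w(\nu)+e(\widehat\nu+\nu)+e(\widehat\nu)\\
&\le(2j+1)\bar w(\nu)+\Phi_{j-1}/4 .
\end{align*}
Thus $\Phi_j\le\Phi_{j-1}/2$. This holds in all rounds of all stages, except with probability $C\ell^2/n$.

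Finally, $\Phi_\ell\le2^{-\ell}\cdot4n\varrho^2\le1$. For a list with the single entry $(A,t)$, it follows that $\Gamma_\ell\le1+(2\ell+1)\ell^{10}w(t)\le\ell^{12}w(t)$. Hence $b_\ell\in\cB(V)$. Also
\[
\ell^{10}\varrho^2\sum_jt(\widehat\nu_j)\le\sum_j\bar w(\widehat\nu_j)\le4\Phi_0\le16n\varrho^2,
\]
so $V_{ii}\le\{\ell\bar t+\sum_jt(\widehat\nu_j)\}/n\le17\ell^{-10}$.
\end{proof}

\begin{lemma}\label{lem:bias}
On the event of Lemma~\ref{lem:screen}, $|z^\top Q(V)h|\lsim nR_n$ uniformly over $V\succeq V_0$ and $z\in\cB(V)$.
\end{lemma}

\begin{proof}
Put $Q_t=Q(V+tG_{A^*})$. Let $E_1=Q_0-Q_1$, and let $E_t=Q_{t/2}-Q_t$ for $t\in\cT$ with $t\ge2$. Then $Q(V)=Q_{\bar t}+\sum_{t\in\cT}E_t$, and all these matrices are positive semi-definite. By the Cauchy--Schwarz inequality and Lemma~\ref{lem:screen},
\[
|z^\top Q_{\bar t}h|\le\|z\|(h^\top Q_{\bar t}h)^{1/2}\lsim n\varrho n^{-r}.
\]
Since $E_t\preceq Q_0-Q_t\preceq I$, the definition of $\cB(V)$ gives $z^\top E_tz\lsim n\min(\varrho^2,\tau_t^2+\varrho^2t/n)$. Further, $E_t\preceq Q(V_0)$, and $E_t\preceq Q(tG_{A^*}/2)$ for $t\ge2$. Lemma~\ref{lem:screen}, with $\|h\|^2\lsim n$ for $t=1$, and the Cauchy--Schwarz inequality yield
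\begin{align*}
n^{-1}|z^\top E_th|
&\lsim\big\{\varrho\wedge(\tau_t+\varrho\sqrt{t/n})\big\}\big\{t^{-r}\wedge(\varepsilon_n+n^{-r}+\varrho n^{-r/2})\big\}\\
&\le2\varrho n^{-r}+(\varrho\wedge\tau_t)(t^{-r}\wedge\varepsilon_n)+(\varrho\wedge\tau_t)(t^{-r}\wedge\varrho n^{-r/2}).
\end{align*}
Here we used $t^{-r}\sqrt{t/n}\le n^{-r}$, which holds because $r\le1/2$ and $t\le n$.

The second term is at most the product in (\ref{eq:R}) evaluated at $t\vee t_*$. The third is at most $\varrho n^{-r}$ if $\tau_t\le n^{-r/2}$. Otherwise $\varrho n^{-r/2}\le\tau_t$, and it is at most the product in (\ref{eq:R}) evaluated at $t$. Summing over $\cT$ completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:weights}]
The bound on $v_i$ follows from Proposition~\ref{prop:fission}, since $a_{0,i}=1$ and $|a_{k,i}|\le1$.

In stage $k$, write $j=j_k$, $Q=Q(V)$, $S=I-Q$, $b=a_k\odot D_j$ and $\zeta=a_k\odot W_{j+1}-b$. Given $\cF_j$, the quantities $a_k,V,b,h$ are fixed, and $\zeta$ has independent centered entries bounded by $C\ell^3$. Since $S^2\preceq S\preceq V$, Lemma~\ref{lem:select} shows that every row of $S$ has squared norm at most $17\ell^{-10}$. By (\ref{eq:HW}) with $x=2\ell$, with high probability $\|S\zeta\|_\infty\le C\ell^{-3/2}\le1/\ell$ in every stage.

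Lemma~\ref{lem:select} also gives $b\in\cB(V)$. With $z=b$, the bracket in (\ref{eq:next}) equals $b+S\zeta$, whose entries are at most $\eta$ in absolute value. Step~2 is therefore feasible, and its solution $z$ satisfies
\[
\eta a_{k+1}=b+S\zeta+Q(z-b).
\]
Since $a_{k,i}(\pi_{ij}\omega_{ij}-1)=-b_i$, it follows that
\begin{align*}
J_k&:=\sum_{i\in{\cal I}}a_{k,i}(\delta_i\omega_{ij}-1)h_i+\eta a_{k+1}^\top h\\
&=\sum_{i\in{\cal I}}a_{k,i}\omega_{ij}(\delta_i-\pi_{ij})h_i+\zeta^\top Sh+(z-b)^\top Qh .
\end{align*}
Given $\cF_j$, the first two terms are centered with variances at most $C\ell^6\|h\|^2$. By Chebyshev's inequality, both are at most $\ell^4\|h\|$ in absolute value in every stage, except with probability $C/\ell$. Lemma~\ref{lem:bias} bounds the third term. Hence $|J_k|\lsim\|h\|+nR_n$.

By the definition of $v_i$ and telescoping,
\[
\sum_{i\in{\cal I}}(\delta_iv_i-1)h_i=\sum_{k=0}^{\ell-1}\eta^kJ_k-\eta^\ell a_\ell^\top h .
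\]
For large $n$ we have $\eta\le1/2$, so the last term is at most $\|h\|$ in absolute value. Finally, $m\ge n/2$ with high probability, and $\|h\|/n\lsim n^{-(1+r)/2}+\sqrt L/n$. Taking $t=1$ in (\ref{eq:R}) and using $\varrho\ge n^{-1/2}$ shows that $\sqrt L/n\le R_n$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:clt}]
Let $\epsilon_i=y_i-f^*(x_i)$. The $i$th summand in (\ref{eq:est}) equals
\begin{equation}\label{eq:dec}
\theta^*+\psi_i+\delta_i\{v_i-1/\pi^*(x_i)\}\epsilon_i+(\delta_iv_i-1)h_i .
\end{equation}
The set ${\cal I}$ is independent of the data. Given ${\cal I}$, the averages of $\psi_i$ over ${\cal I}$ and over the full sample differ by a centered variable of variance $\sigma^2(1/m-1/n)=o_{\mathbb P}(1/n)$.

The weights do not use the responses in ${\cal I}$. By missingness at random, the $\epsilon_i$, $i\in{\cal I}$, are independent and centered given $\cF_0$, the response indicators and all signs, with variances $\E(\epsilon_i^2\mid x_i)$. The third term of (\ref{eq:dec}) therefore averages to $O_{\mathbb P}(\eta n^{-1/2})$. Theorem~\ref{thm:weights} handles the fourth term, and the expansion follows.

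Assumption~2 bounds $\E(\psi^4)$. So Lyapunov's theorem applies, and the sample variance of the $\psi_i$ is $\sigma^2+o_{\mathbb P}(1)$. The last two terms of (\ref{eq:dec}) have empirical mean square $O_{\mathbb P}(\eta^2+\|h\|^2/n)$. This is $o_{\mathbb P}(1)$ when $c$ is large enough, because $\|h\|^2/n\lsim n^{-r}+L/n$ and $L/n\le nR_n^2=o(\ell^{-2c})$. Hence $\widehat\sigma/\sigma\to1$ in probability, and Slutsky's theorem completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
It suffices to prove the bound separately for $n^{-1/2}$ and for the two terms of $R_n$. In all constructions $Y\in\{-1,1\}$. A \emph{block} is one coordinate in case (a), and one of $\lfloor p/d\rfloor$ disjoint sets of $d$ coordinates in case (b). The number $N'$ of blocks satisfies $\log N'\asymp L$.

We begin with a membership criterion. Suppose a block $X_A$ is supported on $k\le2n$ points of a regular grid, each with probability at least $\mu$. The grid has spacing $1/k$ in case (a) and of order $k^{-1/d}$ in case (b). Then any values of $f^*$ at these points with
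\begin{equation}\label{eq:adm}
|f^*|\le\mu^r/(2\ell)
\end{equation}
are allowed for large $n$. In case (a), every term of the kernel is positive semi-definite, and the term $j=\ell+1$ is diagonal on the grid. Thus $L_A\succeq\mu/(4\ell^2)$ on functions of $x_A$, and $\|L_A^{-r}f^*\|_2\le2\ell\mu^{-r}\|f^*\|_2\le1$. In case (b), interpolation by disjoint smooth bumps has H\"older norm at most $Ck^r\max|f^*|\le1$, since $k\le1/\mu$.

For the term $n^{-1/2}$, take a degenerate $X$ and $\pi^*=1/2$. The constants $f^*=0$ and $f^*=n^{-1/2}/\ell$ then give laws whose total variation distance tends to zero.

Next, we treat the supremum in (\ref{eq:R}). We use random signs as in \citet{R09} and a random support as in \citet{CG}. Values $t>n$ contribute at most $\varrho n^{-r}$, and rounding $t$ up costs only a constant factor, so fix an integer $t\le n$. Let the blocks be independent and uniform on $2t$ grid points, arranged in $t$ pairs. For a block $A$ and $\lambda\in\{-1,1\}^t$, let $\phi(x)$ take the values $\lambda_j$ and $-\lambda_j$ when $x_A$ is the first and second point of pair $j$. Put
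\[
a=\frac{t^{-r}\wedge\tau_t}{\ell^2},\qquad b=\frac{\varrho\wedge\tau_t}{\ell^2},\qquad
\pi^*=\frac{1+b\phi}2,\qquad f^*=\frac{a\phi}{1+b\phi}.
\]
This distribution is in ${\cal P}$ by (\ref{eq:adm}), and $\theta^*=-ab/(1-b^2)$. Compare it with the null distribution $\pi^*=1/2$, $f^*=0$, for which $\theta^*=0$. The likelihood ratio of one observation is
\[
1+\phi(x)\{b(2\delta-1)+a\delta y\}.
\]
Under the null, the braces are independent of $X$ and centered, with variance $v=b^2+a^2/2\le2\tau_t^2/\ell^4$. For two choices of $(A,\lambda)$, $\E(\phi\phi')$ is zero if the blocks differ and $\lambda^\top\lambda'/t$ otherwise. The $\chi^2$-divergence of the uniform mixture from the null, for $n$ observations, is thus at most
\[
\frac1{N'}\E_{\lambda,\lambda'}\exp\Big(\frac{nv\lambda^\top\lambda'}t\Big)
\le\frac1{N'}\exp\Big\{\min\Big(nv,\frac{n^2v^2}{2t}\Big)\Big\}=\frac{e^{o(L)}}{N'}\to0 .
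\]
Here the first bound in the minimum is used if $t<L$, and the second if $t\ge L$. Every estimator therefore errs by at least $ab/2$ with probability at least $1/2-o(1)$ under one of these distributions.

Finally, we treat $\varrho n^{-r}$ by moment matching, as in \citet{WY} and \citet{ZBHK}. Let $u_0=1/(40\ell^2)$. No polynomial $P$ of degree at most $\ell$ is within $1/8$ of $u_0/u$ on $[u_0,1/2]$. Otherwise $|P|\le9/8$, and Markov's polynomial inequality would give $|P'|\le2\ell^2(9/8)/(1/2-u_0)\le9\ell^2$. This would imply
\[
1/4\le P(u_0)-P(2u_0)\le9/40,
\]
which is false. By the Hahn--Banach and Riesz theorems, some signed measure of total variation one annihilates these polynomials and integrates $u_0/u$ to at least $1/8$. Doubling its positive and negative parts gives probability measures $\Pi_0,\Pi_1$ on $[u_0,1/2]$. They have the same first $\ell$ moments, and their means of $u_0/u$ differ by at least $1/4$.

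Let one block be supported on $n$ pairs of grid points, each pair having probability $1/n$, and keep the other coordinates constant. Give pair $j$ a parameter $u_j\in[u_0,1/2]$, and put $a=(u_0/n)^r/(2\ell)$. Within the pair, the first point has probability $u_j+\varrho u_0$, and there
\[
\pi^*=\frac{u_j}{2(u_j+\varrho u_0)},\qquad f^*=\frac{au_0}{u_j}.
\]
At the second point, $\pi^*=1/2$ and $f^*=0$. These distributions are in ${\cal P}$ by (\ref{eq:adm}) with $\mu=u_0/n$.

Given the pair, the probability of the first point with $\delta=1$ and $Y=y$ is $(u_j+yau_0)/4$, and with $\delta=0$ it is $u_j/2+\varrho u_0$. So all probabilities of observed outcomes are affine in $u_j$. Draw $u_1,\ldots,u_n$ independently from $\Pi_0$ or from $\Pi_1$. The two mixture laws agree on the event that no pair receives more than $\ell$ observations, which has probability at least $1-n/\ell!\to1$. On the other hand,
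\[
\theta^*=au_0+a\varrho u_0\cdot\frac1n\sum_{j=1}^n\frac{u_0}{u_j}.
\]
Under each prior, the average has variance at most $1/n$, and its two means differ by at least $1/4$. Every estimator therefore errs by at least $a\varrho u_0/10$ with probability at least $1/2-o(1)$ under some member of ${\cal P}$. Since $\varrho n^{-r}\lsim a\varrho u_0$, the theorem follows.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:logit}]
Consider least squares with $n_0$ bounded responses, over a bounded class that contains the regression function and whose subgraphs have VC dimension $v$. Its expected squared ${\cal L}^2$ error is $O(v\log n_0/n_0)$ \citep[Theorem~11.5]{GKKW}. Our class is contained in a union of at most $p^s$ classes of VC dimension at most $s+2$, so $v=O(s\log p)$. Hence $\|\hpi-\pi^*\|_2=O_{\mathbb P}(\varrho/\ell)$, and $\varrho\to0$ if $c'>4$.

Condition on the fitted coefficient $\widehat\beta$, and let $g(x)=x^\top(\widehat\beta-\beta^*)$. The sub-Gaussian norm of $g(X)$ is at most $C\|g\|_2$. By the Paley--Zygmund inequality, $|g(X)|\ge\|g\|_2/2$ with probability at least $1/C$. Since $\kappa\le\pi^*\le1-\kappa$, we also have $|\hpi-\pi^*|\ge(|g|\wedge1)/C$. It follows that $\|g\|_2\wedge1\le C\|\hpi-\pi^*\|_2$.

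The sub-Gaussian maximal inequality now gives $\max_i|g(x_i)|=O_{\mathbb P}(\varrho/\sqrt\ell)$ over the unreserved observations. So Assumption~3 holds for these $n-n_0\sim n$ observations. Finally, $L\le d\log p+\log n$, and the two growth conditions give
\[
\sqrt nR_n\le\sqrt n(\varrho n^{-r}+\varepsilon_n^2)=O(\ell^{2-c'/2}+\ell^{-c'/4}).
\]
Theorem~\ref{thm:clt} applies when $c'$ is large enough.
\end{proof}

\end{document}
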